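\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Ts}{\Theta^{\ast}}
\newcommand{\TsT}{\Theta^{\ast T}}
\newcommand{\Ch}{\widehat{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Rank Recovery for High-Dimensional Dynamic Systems:\\ The Exact Regularization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
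\maketitle

\begin{abstract}
A low-rank linear system can be identified by restarting it $N$ times, keeping the last transition of each run, and solving a least squares problem with a nuclear norm penalty. The penalty prescribed for this scheme grows exponentially with the length of the runs if the system is unstable. This note asks how large the penalty must be for the estimate to have no excess rank. The answer has two parts. \emph{(i)} For a fixed measurement matrix, however ill-conditioned, we give finite-sample upper and lower bounds on the rank of the estimate. They are governed by a \emph{backward covariance}, that of the regressor given the next state. \emph{(ii)} For every system of rank $r$ and operator norm at most $M$, and every run length, the backward covariance is at most $g=1+M^2+\dots+M^{2r}$, and this bound is attained. With Gaussian noise and inputs, fixed $r$ and $M$, state dimension $n\to\infty$ and $N/n\to\infty$, the smallest penalty that works for the whole class is therefore asymptotic to $b(g)\sqrt{n/N}$, for an explicit function $b$. The threshold does not depend on the run length, and the worst system is a nilpotent delay line. We also find the limiting rank for each individual system, and give a finite-sample guarantee under sub-Gaussian noise.
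\end{abstract}

\section{Introduction}\label{sec1}

The nuclear norm penalty is the standard convex tool for estimating a low-rank coefficient matrix $\Ts$ in the multivariate regression model
\begin{equation}\label{model}
X=Z\Ts+W
\end{equation}
\cite{yuan,neg}. Li \cite{li} applied it to a linear system with $n$ states and $m$ inputs whose coefficient matrix $[A,B]$ has rank $r$. As in \cite{dean}, the system is run $N$ times from rest up to time $T^0$, and only the last transition of each run is kept. The rows of $Z$ are then independent, with some covariance $\Sigma$, whether or not the system is stable. Li bounded the operator norm error for a penalty of order at least $\sqrt{\op{\Sigma}(n+m)/N}$, chosen to dominate the gradient of the loss at $\Ts$.

For an unstable system this choice is costly. If $A$ has spectral radius $\rho>1$, the penalty and the error bound both grow like $\rho^{T^0}$. A smaller penalty removes this factor from the error, but the purpose of the penalty is to produce a model of low rank. This suggests the question studied here: \emph{how large must the penalty be for the estimate to have rank at most $r$, and which systems need the most?}

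Earlier work on the rank of the estimate does not settle this. Bach \cite{bach} gave conditions for rank consistency when the dimension and the law of the design are fixed. Lee, Sun and Taylor \cite{lee} proved a finite-sample result under an irrepresentability condition. McRae \cite{mcrae} proved a rank bound of $1.1r$ for general measurement operators with a small restricted isometry constant. These results give neither a sharp threshold nor a bound that is uniform as the condition number of $\Sigma$ diverges. Bunea, She and Wegkamp \cite{bunea} observed that the estimate tends to have too large a rank and proposed a correction. Hard thresholding of least squares is an alternative to the convex program \cite{bunea,zheng}, and least squares itself needs no stability when there are many runs \cite{dean,tu}. Our subject is the convex program.

We show that the relevant noise level is set by the covariance of the regressor \emph{given the next state}. A large state component raises this level only to the extent that it leaves no trace one step later, and explosive modes do leave a trace. We prove the sharp bound $g=1+M^2+\dots+M^{2r}$ for this covariance, over all systems of rank at most $r$ and norm at most $M$ and over all $T^0$ (Theorem \ref{th3}). For standard Gaussian noise and inputs, with $n\to\infty$, $(n+m)/n\to y$ and $N/n\to\infty$, the exact threshold for the class is then $b(g)\sqrt{n/N}$ (Theorem \ref{th4}), where
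\begin{equation}\label{bdef}
b(c):=\begin{cases}1+\sqrt y,& 1\le c\le 1+\sqrt y,\\[2pt] \sqrt{c+yc/(c-1)},& c>1+\sqrt y.\end{cases}
\end{equation}
No lower bound on the singular values of $\Ts$ is needed. For example, let $y=1$, $r=3$ and $M=2$. A symmetric system with $B=0$ and eigenvalue $2$ needs the penalty $2\sqrt{n/N}$, however long it runs. A delay line, whose eigenvalues are all zero, needs about $9.27\sqrt{n/N}$, and no system in the class needs more. Chains of states also appear as hard examples in \cite{tsiamis}, where the cause is weak excitation. Here every coordinate is fully excited.

Section \ref{sec2} sets up the problem. Section \ref{sec3} contains the results, and Section \ref{sec4} discusses their limits. One known lemma is proved in the Appendix for completeness.

\textbf{Notations.} Singular values are denoted by $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ and eigenvalues of symmetric matrices by $\gamma_1(\cdot)\ge\gamma_2(\cdot)\ge\cdots$. We write $\op{\cdot}$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{nuc}}$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. Matrix spaces carry the Frobenius inner product. A random vector $\zeta$ is sub-Gaussian with parameter $\beta$ if $\E e^{\langle a,\zeta\rangle}\le e^{\beta^2|a|^2/2}$ for all $a$.

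\section{Problem formulation}\label{sec2}

Consider the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Put $p:=n+m$, $z(t):=(x(t)^T,u(t)^T)^T$ and $\Ts:=[A,B]^T\in\R^{p\times n}$. Throughout, $\rank\Ts\le r$ with $1\le r<n$. Except in Corollary \ref{cor1}, the vectors $w(t)$ and $u(t)$ are independent standard Gaussian. A common variance other than one simply multiplies the penalty.

Fix $T^0\ge2$ and take $N$ independent runs. Let the $i$th rows of $X$, $Z$ and $W$ be the values of $x(T^0)$, $z(T^0-1)$ and $w(T^0-1)$ in the $i$th run. Then \eqref{model} holds and $W$ is independent of $Z$. For $\lambda>0$ the estimate is
\begin{equation}\label{prog}
\Th\in\arg\min_{\Theta}\Big\{\frac1{2N}\|X-Z\Theta\|_{\mathrm F}^2+\lambda\|\Theta\|_{\mathrm{nuc}}\Big\}.
\end{equation}

The covariance of $x(t)$ is $P_t=\sum_{j=0}^{t-1}A^j(I+BB^T)(A^j)^T$, and that of a row of $Z$ is $\Sigma=\diag(P_{T^0-1},I_m)$. For $t\ge1$, the matrix $P_t-I$ is the covariance of $\TsT z(t-1)$, so it has rank at most $r$. Hence
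\begin{equation}\label{facts}
\Sigma\succeq I,\qquad \gamma_{r+1}(\Sigma)=1,\qquad P_{T^0-1}\preceq P_{T^0}=I+\TsT\Sigma\Ts.
\end{equation}
Let $\mathcal S(r,M)$ be the set of triples $(A,B,T^0)$ with $\rank[A,B]\le r$, $\op{[A,B]}\le M$ and $T^0\ge2$, where $M>0$. Finally, put
\[
g_j(M):=1+M^2+\dots+M^{2j}.
\]

\section{Theoretical results}\label{sec3}

Fix $V_\perp\in\R^{n\times(n-r)}$ with orthonormal columns and $\Ts V_\perp=0$. Let the columns of $U_\perp$ be an orthonormal basis of $\ker\TsT$.

\begin{definition}\label{def1}
(Backward covariance). For a positive definite $p\times p$ matrix $K$ and $0\le h<\infty$, set
\[
C_h(K):=(K^{-1}+h^2\Ts\TsT)^{-1},\qquad C_\infty(K):=U_\perp(U_\perp^TK^{-1}U_\perp)^{-1}U_\perp^T.
\]
We write $C_h:=C_h(\Sigma)$ and $\Ch_h:=C_h(G)$, where $G:=Z^TZ/N$.
\end{definition}

Thus $C_0=\Sigma$. The matrix $C_1$ is the covariance of $z(T^0-1)$ given $x(T^0)$, and $C_\infty$ is its covariance given the noiseless next state $\TsT z(T^0-1)$. Four lemmas will be used.

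\begin{lemma}\label{lem1}
\emph{(a)} $C_\infty(K)\preceq C_h(K)\preceq K$, $\ C_\infty(K)K^{-1}C_\infty(K)=C_\infty(K)$, and $C_\infty(K)K^{-1}U_\perp=U_\perp$.

\emph{(b)} If $(1-\epsilon)\Sigma\preceq G\preceq(1+\epsilon)\Sigma$ with $0\le\epsilon<1$, then $(1-\epsilon)C_h\preceq\Ch_h\preceq(1+\epsilon)C_h$ for $0\le h\le\infty$.

\emph{(c)} If $s$ is the smallest nonzero singular value of $\Ts$ and $h>0$, then
\[
\op{C_h-C_\infty}\le\big(1+\op{C_\infty}^{1/2}\big)^2/(hs)^2.
\]

\emph{(d)} $\gamma_{r+1}(C_h)\le1$ for all $h$, and $\gamma_{p-r}(C_\infty)\ge1$.
\end{lemma}

\begin{proof}
Let $\Ts=UD^\ast V^T$ be a compact singular value decomposition. Block inversion in the basis $[U,U_\perp]$ gives, for $h>0$,
\[
C_h(K)=C_\infty(K)+L\Lambda^{-1}L^T,\qquad L:=(I-C_\infty(K)K^{-1})U,
\]
where the Schur complement $\Lambda$ satisfies $\Lambda\succeq h^2(D^\ast)^2\succeq h^2s^2I$. This proves the first inequality in (a). The rest of (a), and (b), follow from the definition. By (a) and $\Sigma\succeq I$, we have $\op{C_\infty\Sigma^{-1}}\le\op{C_\infty}^{1/2}$, which gives (c). Part (d) follows from \eqref{facts}, since $C_h\preceq\Sigma$ and $C_\infty\succeq U_\perp U_\perp^T$.
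\end{proof}

Define
\[
\Delta:=\Th-\Ts,\qquad R:=X-Z\Th,\qquad S:=\frac{Z^TR}{N\lambda}.
\]
When $G$ is invertible, also put $\nu:=\op{G^{-1/2}}$ and $\Xi:=G^{-1/2}Z^TW/N$. The next lemma is standard. The dual variable $S$ is used to bound ranks in \cite{lee,shang,mcrae}.

\begin{lemma}\label{lem2}
Let $\Th=\widehat U\widehat D\widehat V^T$ be a compact singular value decomposition. Then
\begin{equation}\label{kkt}
\op{S}\le1,\qquad S\widehat V=\widehat U,\qquad S^T\widehat U=\widehat V,
\end{equation}
and $R$ is the Euclidean projection of $X$ onto the convex set $\mathcal K:=\{Y:\op{Z^TY}\le N\lambda\}$. If $G$ is invertible, then
\begin{equation}\label{basic}
G^{1/2}\Delta+\lambda G^{-1/2}S=\Xi,\qquad \op{\Delta}\le\nu\op{\Xi}+\nu^2\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Optimality means that $S$ is a subgradient of the nuclear norm at $\Th$, which is \eqref{kkt} \cite{watson}. So $R\in\mathcal K$, and every $Y\in\mathcal K$ satisfies
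\[
\langle X-R,Y-R\rangle=\langle\Th,Z^TY\rangle-N\lambda\|\Th\|_{\mathrm{nuc}}\le0.
\]
This characterizes the projection. Finally, $\lambda S=Z^TW/N-G\Delta$ gives \eqref{basic}.
\end{proof}

\begin{lemma}\label{lem3}\emph{(See \cite[Lemma 2.4]{song}.)}
Let $\zeta$ and $\zeta'$ be standard Gaussian in $\R^d$ and $\R^{d'}$. If $\Phi:\R^d\to\R^{d'}$ is $1$-Lipschitz and $\E\Phi(\zeta)=0$, then $\E\|\Phi(\zeta)\|\le\E\|\zeta'\|$ for every seminorm $\|\cdot\|$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Below, $\Gamma$ denotes a standard Gaussian matrix with $n-r$ columns and as many rows as the context requires. We use two elementary facts. The law of $\sigma_k(F\Gamma)$ depends only on the singular values of $F$, and it is stochastically nondecreasing in each of them.

The following lemma says that, on the kernel of $\Ts$, the residual is no larger than pure noise. It holds for every design, signal and penalty.

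\begin{lemma}\label{lem4}
Fix $Z$ and a nonzero matrix $F$ with $N$ columns. For every $\tau>0$,
\[
\PP\big[\op{FRV_\perp}\ge\E\op{F\Gamma}+\tau\op{F}\big]\le e^{-\tau^2/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem2}, the map $W\mapsto RV_\perp$ is $1$-Lipschitz. Let $J:=I-2V_\perp V_\perp^T$. Since $\Ts J=\Ts$, replacing $W$ by $WJ$ replaces $X$ by $XJ$. Since $\mathcal KJ=\mathcal K$, it replaces $R$ by $RJ$, and so $RV_\perp$ by $-RV_\perp$. But $WJ$ has the same law as $W$. Hence $\E[RV_\perp]=0$, and Lemma \ref{lem3} gives $\E\op{FRV_\perp}\le\E\op{F\Gamma}$. The claim follows from Gaussian concentration for the $\op{F}$-Lipschitz function $W\mapsto\op{FRV_\perp}$.
\end{proof}

\subsection{Backward Covariance and Rank Bounds for a Fixed Design}

In this subsection $Z$ is fixed and $G$ is invertible. Then $\sqrt N\,\Xi$ is a $p\times n$ standard Gaussian matrix. So, for $\tau>0$ \cite{ds},
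\begin{equation}\label{eta}
\PP\big[\op{\Xi}>\eta\big]\le e^{-\tau^2/2},\qquad\text{where }\ \eta:=\frac{\sqrt p+\sqrt n+\tau}{\sqrt N}.
\end{equation}

The key step is deterministic. If a right direction of $\Th$ is annihilated by $\Ts$, then the matching left direction is nearly annihilated by $\TsT$. The bound does not involve $\op{G}$ or the singular values of $\Ts$.

\begin{lemma}\label{lem5}
Let $\eta$ be any upper bound on $\op{\Xi}$. Let $v$ be a unit vector in the row space of $\Th$ with $\Ts v=0$. Then $\xi:=Sv$ is a unit vector, and
\[
|G^{-1/2}\xi|\le\eta/\lambda,\qquad |\TsT\xi|\le2\nu\eta+\eta^2/\lambda.
\]
\end{lemma}

\begin{proof}
Write $v=\widehat Va$. By \eqref{kkt}, $\xi=\widehat Ua$. Therefore $|\xi|=1$, $\xi^T\Th v=a^T\widehat Da\ge0$, and $|\Th^T\xi|=|\Th v|$. Applying \eqref{basic} to $v$ gives
\[
G^{1/2}\Th v+\lambda G^{-1/2}\xi=\Xi v.
\]
The two vectors on the left have inner product $\lambda\xi^T\Th v\ge0$, so each has length at most $\eta$. This gives the first bound, and also $|\Th^T\xi|\le\nu\eta$. By \eqref{basic} again,
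\[
|\Delta^T\xi|=\big|(\Xi-\lambda G^{-1/2}S)^TG^{-1/2}\xi\big|\le(\eta+\lambda\nu)\eta/\lambda.
\]
The second bound follows from $\TsT\xi=\Th^T\xi-\Delta^T\xi$.
\end{proof}

For a positive semidefinite $p\times p$ matrix $C$, define
\[
\omega_k(C):=\E\big\|\diag\big(\gamma_k(C),\dots,\gamma_p(C)\big)^{1/2}\,\Gamma\big\|_{\mathrm{op}}.
\]

\begin{theorem}\label{th1}
Let $1\le k\le n-r$, $0\le h<\infty$ and $\tau>0$, and let $\eta$ be as in \eqref{eta}. If
\begin{equation}\label{cond}
\lambda_-:=\lambda-h\op{\Ch_h}^{1/2}\,\eta\,(2\nu\lambda+\eta)\ \ge\ \frac{\omega_k(\Ch_h)+\tau\,\gamma_k(\Ch_h)^{1/2}}{\sqrt N},
\end{equation}
then $\PP[\rank\Th\ge r+k]\le2e^{-\tau^2/2}$.
\end{theorem}

\begin{proof}
Put $F:=\Ch_hG^{-1}Z^T/\sqrt N$. Then $FF^T=\Ch_hG^{-1}\Ch_h\preceq\Ch_h$, so $\sigma_i(F)^2\le\gamma_i(\Ch_h)$ for all $i$.

Suppose that $\op{\Xi}\le\eta$ and $\rank\Th\ge r+k$. The row space of $\Th$ meets the column space of $V_\perp$ in a subspace of dimension at least $k$. For a unit vector $v$ in this subspace and $\xi=Sv$,
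\[
FRv=\sqrt N\lambda\,\Ch_hG^{-1}\xi=\sqrt N\lambda\big(\xi-h^2\Ch_h\Ts\TsT\xi\big).
\]
Since $h^2\Ts\TsT\preceq\Ch_h^{-1}$, we have $\op{h\Ch_h^{1/2}\Ts}\le1$, and so $\op{h^2\Ch_h\Ts}\le h\op{\Ch_h}^{1/2}$. Lemma \ref{lem5} now gives $|FRv|\ge\sqrt N\lambda_-$. Consequently $\sigma_k(FRV_\perp)\ge\sqrt N\lambda_-$.

Let $F'$ be obtained from $F$ by setting its $k-1$ largest singular values to zero. As $\rank(F-F')\le k-1$,
\[
\op{F'RV_\perp}\ge\sigma_k(FRV_\perp)\ge\omega_k(\Ch_h)+\tau\gamma_k(\Ch_h)^{1/2}\ge\E\op{F'\Gamma}+\tau\op{F'}.
\]
The matrix $F'$ does not depend on $W$. Lemma \ref{lem4} and \eqref{eta} complete the proof.
\end{proof}

\begin{remark}
For $h=0$ and $k=1$ the proof uses $F=Z^T/\sqrt N$ and needs neither Lemma \ref{lem5} nor the invertibility of $G$. Thus, for every $Z\ne0$, even with $N<p$, a penalty with $N\lambda\ge\E\op{Z^T\Gamma}+\tau\op{Z}$ gives $\rank\Th\le r$ with probability at least $1-e^{-\tau^2/2}$. This penalty still grows with $\op{G}$. Taking $h>0$ removes that dependence.
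\end{remark}

The converse is a perturbation argument, in the spirit of the local analysis in \cite{bach}.

\begin{theorem}\label{th2}
Let $1\le k\le n-r$, and let $\tau$ and $\eta$ be as in \eqref{eta}. Suppose that $s:=\sigma_r(\Ts)>0$ and $\delta:=\nu\eta+\nu^2\lambda\le s/2$. Put
\[
\lambda_+:=\lambda+\frac{2\delta}{s}\Big(\nu\lambda\op{\Ch_\infty}^{1/2}+\delta\op{\Ch_\infty}\Big).
\]
Then $\PP[\rank\Th<r]\le e^{-\tau^2/2}$, and
\[
\PP[\rank\Th<r+k]\le e^{-\tau^2/2}+\PP\big[\sigma_k(\Ch_\infty^{1/2}\Gamma)\le\sqrt N\lambda_+\big].
\]
\end{theorem}

\begin{proof}
Work on the event $\op{\Xi}\le\eta$, on which $\op{\Delta}\le\delta$. Write $\Ts=UD^\ast V^T$ as before. In the bases $[U,U_\perp]$ and $[V,V_\perp]$,
\[
\Th=\begin{bmatrix}D^\ast+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{bmatrix}.
\]
The upper left block has smallest singular value at least $s/2$, so $\rank\Th\ge r$. Suppose that $\rank\Th<r+k$. Then the Schur complement $\Delta_{22}-\Delta_{21}(D^\ast+\Delta_{11})^{-1}\Delta_{12}$ has rank less than $k$, and hence
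\begin{equation}\label{d22}
\sigma_k(\Delta_{22})\le2\delta^2/s.
\end{equation}
By \eqref{kkt}, $\Th^TS=S^T\Th$. Therefore $\TsT SV_\perp=S^T\Delta V_\perp-\Delta^TSV_\perp$, and
\begin{equation}\label{s12}
\op{U^TSV_\perp}\le2\delta/s.
\end{equation}
Multiply the identity in \eqref{basic} by $\Ch_\infty G^{-1/2}$ on the left and by $V_\perp$ on the right. By Lemma \ref{lem1}(a),
\[
\Ch_\infty G^{-1/2}\Xi V_\perp=\Ch_\infty U_\perp\Delta_{22}+\lambda U_\perp U_\perp^TSV_\perp+\lambda\Ch_\infty G^{-1}U\,U^TSV_\perp,
\]
and $\op{\Ch_\infty G^{-1}}\le\nu\op{\Ch_\infty}^{1/2}$. By \eqref{d22} and \eqref{s12}, the $k$th singular value of the right side is at most $\lambda_+$. Since $\Ch_\infty G^{-1}\Ch_\infty=\Ch_\infty$, the left side has the law of $\Ch_\infty^{1/2}\Gamma/\sqrt N$.
\end{proof}

\subsection{Delay Lines and the Largest Backward Covariance}

A \emph{delay line} of length $j$ and gain $M$ consists of $j+1$ coordinate vectors $e_0,\dots,e_j$ of the state space with $Ae_i=Me_{i+1}$ for $i<j$ and $Ae_j=0$. A system \emph{made of delay lines} has disjoint lines, $A=0$ on all other coordinates, and $B=0$.

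\begin{theorem}\label{th3}
For every $(A,B,T^0)\in\mathcal S(r,M)$ and $1\le k\le r$,
\[
\gamma_k(C_\infty)\le\gamma_k(C_1)\le g_{\lceil r/k\rceil}(M).
\]
Conversely, let $n\ge r+k$ and $T^0\ge r+2$. There is a system made of $k$ delay lines, with exactly $r$ nonzero singular values, all equal to $M$, for which $\gamma_k(C_\infty)\ge g_{\lfloor r/k\rfloor}(M)$. In particular,
\[
\max_{\mathcal S(r,M)}\op{C_1}=\max_{\mathcal S(r,M)}\op{C_\infty}=1+M^2+\dots+M^{2r}.
\]
\end{theorem}

\begin{proof}
Appending zero columns to $B$ only adds eigenvalues equal to one to $C_1$. So for the upper bound we may assume $p\ge r+k$.

Put $H:=\Sigma^{-1}$ and $Q:=H+\Ts\TsT=C_1^{-1}$. Let $a_1\le\dots\le a_p$ be the eigenvalues of $H$, and let $f_1\le\dots\le f_p$ be those of $Q^{-1}H=(I+\Sigma\Ts\TsT)^{-1}$. By \eqref{facts}, for $i\le r$ we have $a_i=1/\gamma_i(P_{T^0-1})$ and $f_i=1/\gamma_i(P_{T^0})$. Hence
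\begin{equation}\label{fa}
f_i\le a_i\quad(i\le r),\qquad f_i=a_i=1\quad(i>r).
\end{equation}

Choose $k$ orthonormal eigenvectors for the $k$ smallest eigenvalues of $Q$. Let $H'$ and $Q'$ be the compressions of $H$ and $Q$ to their orthogonal complement. Let $a_i'$ and $f_i'$ be the eigenvalues of $H'$ and $Q'^{-1}H'$ in increasing order. Apply the min-max principle to the quotients $z^THz/|z|^2$ and $z^THz/z^TQz$. This gives
\begin{equation}\label{inter}
a_i\le a_i'\le a_{i+k},\qquad f_i\le f_i'\le1,\qquad f_i'\ge\frac{a_i'}{a_i'+M^2},
\end{equation}
where the last inequality uses $Q'\preceq H'+M^2I$. In particular, $a_i'=f_i'=1$ for $i>r$. Since $\det Q=\prod_i a_i/f_i$ and $\det Q'=\prod_i a_i'/f_i'$,
\[
\prod_{i=1}^k\gamma_i(C_1)=\frac{\det Q'}{\det Q}=\prod_{i=1}^r\theta_i,\qquad \theta_i:=\frac{a_i'f_i}{a_if_i'}.
\]
Each factor has two bounds. The first uses $f_i\le f_i'$, and the second uses $f_i\le a_i$:
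\[
\theta_i\le\frac{a_i'}{a_i}\le\frac{a_{i+k}}{a_i},\qquad\qquad \theta_i\le\frac{a_i'}{f_i'}\le M^2+a_{i+k}.
\]
Let $\pi_i:=\theta_i\theta_{i+k}\theta_{i+2k}\cdots$, where the product runs over indices at most $r$, and let $\pi_i:=1$ for $i>r$. The first bound telescopes to $\pi_i\le1/a_i$, which also holds for $i>r$. The second then yields
\[
\pi_i\le(M^2+a_{i+k})\pi_{i+k}\le M^2\pi_{i+k}+1\qquad(i\le r).
\]
Each $\pi_i$ has at most $\lceil r/k\rceil$ factors, so $\pi_i\le g_{\lceil r/k\rceil}(M)$ by induction. Thus
\[
\gamma_k(C_1)^k\le\prod_{i=1}^k\gamma_i(C_1)=\pi_1\cdots\pi_k\le g_{\lceil r/k\rceil}(M)^k.
\]
The comparison with $C_\infty$ is Lemma \ref{lem1}(a).

For the converse, take $k$ delay lines of gain $M$ whose lengths are at least $\lfloor r/k\rfloor$ and sum to $r$. Then $\Sigma$ is diagonal, and $\ker\TsT$ is spanned by coordinate vectors. The last vector of a line of length $j$ lies in this kernel. As $T^0\ge r+2$, the corresponding state coordinate has variance $g_j(M)$. So each line contributes an eigenvalue $g_j(M)\ge g_{\lfloor r/k\rfloor}(M)$ to $C_\infty$.
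\end{proof}

Theorem \ref{th3} involves only second moments. With Lemma \ref{lem5}, it gives a finite-sample result for sub-Gaussian noise and inputs, the setting of \cite{li}. Nothing in it depends on $T^0$.

\begin{corollary}\label{cor1}
Let the noise and the input be independent i.i.d.\ sequences of sub-Gaussian vectors with parameter $\beta$ and covariances $\Sigma_w,\Sigma_u\succeq I$. Let $(A,B,T^0)\in\mathcal S(r,M)$ and $g:=\beta^2g_r(\beta M)$. There is an absolute constant $c_0$ such that, if $N\ge c_0\beta^2gp$, the following holds with probability at least $1-3e^{-p}$. For all $\lambda\ge14\beta\sqrt{gp/N}$,
\[
\rank\Th\le r,\qquad \op{\Th-\Ts}\le3\lambda.
\]
In particular, $\rank\Th=r$ whenever also $\sigma_r(\Ts)>3\lambda$.
\end{corollary}

\begin{proof}
Let $\Sigma_0:=\diag(\Sigma_w,\Sigma_u)$, so that $I\preceq\Sigma_0\preceq\beta^2I$. In the variables $\Sigma_0^{-1/2}z$, the noise and input have identity covariance. The coefficient matrix becomes $\Sigma_0^{1/2}\Ts\Sigma_w^{-1/2}$, whose norm is at most $\beta M$. Theorem \ref{th3} for this system gives
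\begin{equation}\label{white}
\Sigma^{-1}+\Ts\TsT\succeq\Sigma^{-1}+\Ts\Sigma_w^{-1}\TsT\succeq\Sigma_0^{-1}/g_r(\beta M)\succeq I/g.
\end{equation}

A linear form $\langle a,z(T^0-1)\rangle$ is a sum $\sum_j\langle a_j,\zeta_j\rangle$ over independent noise and input vectors $\zeta_j$, with $\sum_j|a_j|^2\le a^T\Sigma a$. So the rows of $Z\Sigma^{-1/2}$ are isotropic and sub-Gaussian with parameter $\beta$. Since $N\ge c_0\beta^4p$, \cite[Theorem 4.6.1]{ver} gives $\Sigma/2\preceq G\preceq2\Sigma$ with probability at least $1-2e^{-p}$. As $\Sigma\succeq I$, we then have $\nu\le\sqrt2$.

Given $Z$ and unit vectors $a,v$, the variable $\sqrt Na^T\Xi v$ is sub-Gaussian with parameter $\beta$. A union bound over $1/4$-nets of the two spheres shows that $\op{\Xi}\le\eta:=7\beta\sqrt{p/N}$, except with probability at most $9^{2p}e^{-49p/8}\le e^{-p}$.

Assume both events. We have $\lambda\ge2\sqrt g\,\eta$, and $\eta^2\le1/(24g)$ if $c_0$ is large. If $\rank\Th>r$, there is a vector $v$ as in Lemma \ref{lem5}. Then \eqref{white} yields
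\[
\frac1g\le2|G^{-1/2}\xi|^2+|\TsT\xi|^2\le\frac1{2g}+\Big(2\sqrt2+\frac12\Big)^2\eta^2<\frac1g,
\]
which is impossible. Finally, \eqref{basic} gives $\op{\Delta}\le\sqrt2\eta+2\lambda\le3\lambda$.
\end{proof}

\subsection{Exact Thresholds and Recovery of the Rank}

We return to Gaussian noise and inputs. Fix $r$, $\ell>0$ and $y\in[1,\infty)$, and consider the scaling
\begin{equation}\label{regime}
n\to\infty,\qquad p/n\to y,\qquad N/n\to\infty,\qquad \lambda=\ell\sqrt{n/N}.
\end{equation}
The system and the time $T^0$ may depend on $n$ in any way. The function $b$ in \eqref{bdef} is continuous and nondecreasing. It enters through the phase transition for spiked sample covariance matrices, found in \cite{bbp} and proved for real entries in \cite{bs}.

\begin{lemma}\label{lem6}\emph{\cite{bs}}
Let $\Gamma'$ be a $p'\times n'$ standard Gaussian matrix, with $n'\to\infty$ and $p'/n'\to y$. For fixed $c\ge1$ and fixed $1\le i\le j$,
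\[
\sigma_i\big(\diag(cI_j,I_{p'-j})^{1/2}\Gamma'\big)/\sqrt{n'}\to b(c)\quad\text{in probability.}
\]
\end{lemma}

For $i=1$ the expectation converges too, by Gaussian concentration.

\begin{proposition}\label{pro1}
Assume \eqref{regime}, and fix $k\ge1$ and $c\ge1$.

\emph{(a)} Suppose that some $h=h_n\in[0,\infty)$ satisfies $h\lambda\op{C_h}^{1/2}\to0$ and $\limsup\gamma_k(C_h)\le c$. If $\ell>b(c)$, then $\PP[\rank\Th\ge r+k]\to0$.

\emph{(b)} Suppose that $\sigma_r(\Ts)/\lambda\to\infty$. Then $\PP[\rank\Th\ge r]\to1$. If also $\op{C_\infty}$ is bounded, $\liminf\gamma_k(C_\infty)\ge c$ and $\ell<b(c)$, then $\PP[\rank\Th\ge r+k]\to1$.
\end{proposition}

\begin{proof}
The matrix $Z\Sigma^{-1/2}$ is standard Gaussian and $p/N\to0$. So there are $\epsilon_n\to0$, independent of the system, such that $(1-\epsilon_n)\Sigma\preceq G\preceq(1+\epsilon_n)\Sigma$ with probability tending to one \cite{ds}. Condition on such a $Z$. Then Lemma \ref{lem1}(b) applies and $\nu\le1+o(1)$. Take $\tau=n^{1/4}$, so that $\eta=O(\lambda)$.

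(a) The first hypothesis gives $\lambda_-=(1-o(1))\lambda$. Choose $c'>c$ with $b(c')<\ell$. For large $n$, the numbers $\gamma_k(C_h),\dots,\gamma_p(C_h)$ are at most $c'$. By Lemma \ref{lem1}(d), at most $r$ of them exceed one. Lemma \ref{lem6} gives
\[
\omega_k(\Ch_h)+\tau\gamma_k(\Ch_h)^{1/2}\le(1+o(1))\,\E\op{\diag(c'I_r,I_{p-r})^{1/2}\Gamma}+O(n^{1/4})=(b(c')+o(1))\sqrt n.
\]
Thus \eqref{cond} holds for large $n$, and Theorem \ref{th1} applies.

(b) In Theorem \ref{th2} we have $\delta=O(\lambda)=o(s)$, which gives the first claim. Under the further hypotheses, $\lambda_+=(1+o(1))\lambda$. Choose $c'\in[1,c]$ with $b(c')>\ell$, taking $c'<c$ unless $c=1$. By Lemma \ref{lem1}(d), for large $n$ the first $k$ eigenvalues of $C_\infty$ are at least $c'$ and the first $p-r$ are at least one. Hence $\sigma_k(\Ch_\infty^{1/2}\Gamma)$ stochastically dominates
\[
\sqrt{1-\epsilon_n}\ \sigma_k\big(\diag(c'I_k,I_{p-r-k})^{1/2}\Gamma\big)=(b(c')+o_{\PP}(1))\sqrt n.
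\]
Since $\sqrt N\lambda_+=(\ell+o(1))\sqrt n$, Theorem \ref{th2} completes the proof.
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{th4}
Assume \eqref{regime} and fix $M>0$. Then
\[
\lim_{n\to\infty}\ \sup_{\mathcal S(r,M)}\PP[\rank\Th>r]=
\begin{cases}0,&\ell>b(1+M^2+\dots+M^{2r}),\\ 1,&\ell<b(1+M^2+\dots+M^{2r}).\end{cases}
\]
More generally, for $1\le k\le r$, the supremum of $\PP[\rank\Th\ge r+k]$ over $\mathcal S(r,M)$ tends to $0$ if $\ell>b(g_{\lceil r/k\rceil}(M))$, and to $1$ if $\ell<b(g_{\lfloor r/k\rfloor}(M))$.

Finally, if $\ell>1+\sqrt y$, then $\PP[\rank\Th>2r]\to0$ uniformly over all $T^0$ and all systems of rank at most $r$, with no bound on the norm. Here $2r$ cannot be lowered.
\end{theorem}

\begin{proof}
Take any sequence in $\mathcal S(r,M)$. By Theorem \ref{th3} and $\lambda\to0$, Proposition \ref{pro1}(a) applies with $h=1$ and $c=g_{\lceil r/k\rceil}(M)$. Since the sequence is arbitrary, the supremum tends to zero when $\ell>b(c)$. For the converse, apply Proposition \ref{pro1}(b) to the delay lines of Theorem \ref{th3}, with $c=g_{\lfloor r/k\rfloor}(M)$. The displayed statement is the case $k=1$.

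For the last part, use Proposition \ref{pro1}(a) with $h=0$, $k=r+1$ and $c=1$. Sharpness follows from the case $k=r$, since $b(1+M^2)\to\infty$ as $M\to\infty$.
\end{proof}

For an individual system whose signal is well above the noise, the rank is determined completely.

\begin{theorem}\label{th5}
Assume \eqref{regime}. Suppose that $\sigma_r(\Ts)\sqrt{N/n}\to\infty$ and that $\gamma_k(C_\infty)\to c_k<\infty$ for $k=1,\dots,r$. If $\ell>1+\sqrt y$ and $\ell\notin\{b(c_1),\dots,b(c_r)\}$, then with probability tending to one,
\[
\rank\Th=r+\#\{k\le r:\ b(c_k)>\ell\}.
\]
If $\ell<1+\sqrt y$, then $\rank\Th\to\infty$ in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lem1}(d), each $c_k$ is at least one, and $\gamma_{r+1}(C_\infty)\to c_{r+1}:=1$. Let $j$ be the cardinality in the statement. Proposition \ref{pro1}(b) shows that $\rank\Th\ge r+j$ with probability tending to one.

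For the reverse inequality, put $s:=\sigma_r(\Ts)$ and $h:=(s\lambda)^{-1/2}$. Then $hs\to\infty$ and $h\lambda\to0$. Lemma \ref{lem1}(c) gives $\op{C_h-C_\infty}\to0$. So Proposition \ref{pro1}(a) applies with $k=j+1$ and $c=c_{j+1}$.

The last claim is Proposition \ref{pro1}(b) with $c=1$ and any fixed $k$.
\end{proof}

\begin{remark}
Thus the threshold of a single system is $b(c_1)$. Let $B=0$. If $A$ is normal, then $\Sigma$ acts as the identity on $\ker\TsT$, so $c_1=1$. The threshold is then $1+\sqrt y$ for every spectral radius and every $T^0$.

Next let $A=Ma_1a_2^T$ with unit vectors $a_1,a_2$, so that the spectral radius is $\rho=M|a_2^Ta_1|$. Here $P_{T^0-1}=I+q\,a_1a_1^T$ with $q=M^2\sum_{j=0}^{T^0-3}\rho^{2j}$. Minimizing $x^TP_{T^0-1}^{-1}x$ over unit vectors $x\perp a_2$ gives
\[
\op{C_\infty}=\frac{1+q}{1+q\rho^2/M^2}\ \xrightarrow[T^0\to\infty]{}\ \begin{cases}1+M^2-\rho^2,&\rho<1,\\ M^2/\rho^2,&\rho\ge1.\end{cases}
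\]
At a fixed norm, the required penalty is therefore nonincreasing in the spectral radius.
\end{remark}

\begin{remark}\label{rem3}
The large penalty needed by a delay line also shows up in the error. Take one line of length $r$ under \eqref{regime}. Regard $e_0$ as a vector of $\R^p$, so that $\Ts e_1=Me_0$ and $\Sigma^{-1}e_0=e_0$. By \eqref{kkt}, $\Th=S(\Th^T\Th)^{1/2}$. Since $\op{\Delta}\to0$ in probability, it follows that $|Se_1-e_0|\to0$ in probability. Also $\op{G^{-1}-\Sigma^{-1}}\to0$ in probability, so \eqref{basic} gives
\[
e_0^T\Delta e_1=O_{\PP}(N^{-1/2})-\lambda e_0^TG^{-1}Se_1=-(1+o_{\PP}(1))\lambda.
\]
Above the threshold, the operator norm error is thus at least $M^r\sqrt{n/N}$ with probability tending to one.
\end{remark}

\section{Discussions}\label{sec4}

The penalty that \eqref{prog} needs in order to return the correct rank is set by the backward covariance. It stays bounded as the runs grow longer, for stable and unstable systems alike. Its worst case comes from transient amplification and, when $M>1$, is exponential in the rank. By Remark \ref{rem3}, the error of the convex program then carries the same exponential factor. The unpenalized least squares error is at most $\nu\op{\Xi}$, so hard thresholding as in \cite{bunea,zheng} avoids this cost. Within the convex program it is avoided by accepting rank $2r$ (Theorem \ref{th4}).

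The exact constants were proved for white Gaussian noise, fixed $r$ and $N/n\to\infty$. Corollary \ref{cor1} covers finite samples and sub-Gaussian noise with cruder constants. The threshold for $k$ excess directions is exact when $k$ divides $r$ and is only bracketed otherwise. We have not treated the estimator that uses every transition of each run. There $Z$ and $W$ are dependent, and the reflection argument of Lemma \ref{lem4} does not apply.

\appendix
\section{Proof of Lemma \ref{lem3}}\label{app}

We follow the martingale argument given in \cite{song}. Let $\mathsf B$ and $\mathsf B'$ be independent standard Brownian motions in $\R^d$ and $\R^{d'}$. The function $\phi(t,x):=\E\Phi(x+\sqrt{1-t}\,\zeta)$ is smooth for $t<1$, solves the backward heat equation, and is $1$-Lipschitz in $x$. Let $H_t$ be its Jacobian in $x$ at $(t,\mathsf B_t)$, so that $\op{H_t}\le1$. Since $\phi(0,0)=0$, It\^o's formula gives
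\[
\Phi(\mathsf B_1)=\int_0^1H_t\,d\mathsf B_t.
\]
Define
\[
Y_t^\pm:=\int_0^tH_s\,d\mathsf B_s\pm\int_0^t(I-H_sH_s^T)^{1/2}\,d\mathsf B'_s.
\]
Each $Y^\pm$ is a continuous martingale with quadratic variation $tI$. By L\'evy's characterization, $Y_1^+$ and $Y_1^-$ are standard Gaussian. As $\Phi(\mathsf B_1)=(Y_1^++Y_1^-)/2$, the triangle inequality gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{bach} F. R. Bach, Consistency of trace norm minimization, \emph{J. Mach. Learn. Res.} 9 (2008), 1019--1048.

\bibitem{bbp} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005), 1643--1697.

\bibitem{bs} J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, \emph{J. Multivariate Anal.} 97 (2006), 1382--1408.

\bibitem{bunea} F. Bunea, Y. She and M. H. Wegkamp, Optimal selection of reduced rank estimators of high-dimensional matrices, \emph{Ann. Statist.} 39 (2011), 1282--1309.

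\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{dean} S. Dean, H. Mania, N. Matni, B. Recht and S. Tu, On the sample complexity of the linear quadratic regulator, \emph{Found. Comput. Math.} 20 (2020), 633--679.

\bibitem{lee} J. D. Lee, Y. Sun and J. E. Taylor, On model selection consistency of regularized M-estimators, \emph{Electron. J. Stat.} 9 (2015), 608--642.

\bibitem{li} J. Li, High-dimensional dynamic systems identification with additional constraints, arXiv preprint, December 2019.

\bibitem{mcrae} A. D. McRae, Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms, arXiv:2404.12828, 2024.

\bibitem{neg} S. Negahban and M. J. Wainwright, Estimation of (near) low-rank matrices with noise and high-dimensional scaling, \emph{Ann. Statist.} 39 (2011), 1069--1097.

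\bibitem{shang} P. Shang and L. Kong, Tuning parameter selection rules for nuclear norm regularized multivariate linear regression, arXiv:1901.06478, 2019.

\bibitem{song} A. Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342, 2026.

\bibitem{tsiamis} A. Tsiamis and G. J. Pappas, Linear systems can be hard to learn, in \emph{Proc. IEEE Conference on Decision and Control}, 2021.

\bibitem{tu} S. Tu, R. Frostig and M. Soltanolkotabi, Learning from many trajectories, arXiv:2203.17193, 2022.

\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{watson} G. A. Watson, Characterization of the subdifferential of some matrix norms, \emph{Linear Algebra Appl.} 170 (1992), 33--45.

\bibitem{yuan} M. Yuan, A. Ekici, Z. Lu and R. Monteiro, Dimension reduction and coefficient estimation in multivariate linear regression, \emph{J. R. Stat. Soc. Ser. B} 69 (2007), 329--346.

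\bibitem{zheng} F. Zheng, Y. Jedra and A. Prouti\`ere, Near-optimal rank adaptive inference of high dimensional matrices, arXiv:2510.08117, 2025.

\end{thebibliography}

\end{document}
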